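# THE DUALIZING KERNEL WITHOUT GROWTH CONDITIONS: UNIQUENESS, ENVELOPES AND OPTIMAL REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under two growth conditions, Rockafellar and Wolenski represented convex value functions as lower envelopes of a dualizing kernel and characterized that kernel by a double Hamilton-Jacobi equation. Both conditions are removed here. The Lagrangian is any time-independent, proper, lower semicontinuous, convex function, so that state constraints and noncoercive costs may occur together. The kernel is studied on a natural domain, which is nonempty exactly when the primal and dual state sets have interior points. There it is the only continuous $W^{1,1}_{\rm loc}$ function that has the right initial values and satisfies two Hamilton-Jacobi inequalities almost everywhere. No convexity, growth, viscosity or boundary condition is imposed on the solution. The lower envelope formula persists under a qualification on the initial cost, and a necessary and sufficient condition is given for the kernel to be finite everywhere.

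Where the state constraints are inactive at the endpoints, and hence throughout the domain when the Hamiltonian is finite, the time derivative of the kernel is locally Lipschitz in time and locally Hölder of exponent $1/2$ in the states. Both moduli are optimal, even under the original growth conditions.

**Keywords.** Dualizing kernels, Hamilton-Jacobi equations, convex value functions, envelope formulas, state constraints, optimal regularity.

**AMS subject classification.** Primary: 49L25. Secondary: 49N15, 49N60.

## 1. Introduction

A Lagrangian $L$ on $\mathbb R^n\times\mathbb R^n$ and an initial cost $g$ on $\mathbb R^n$ determine the value function

$$V(\tau,\xi):=\inf\Big\{g(x(0))+\int_0^\tau L(x,\dot x)\,dt\ \Big|\ x(\tau)=\xi\Big\},\tag{1.1}$$

where $x(\cdot)$ ranges over arcs, that is, absolutely continuous functions. For proper, lower semicontinuous (lsc), convex data, Rockafellar and Wolenski [1], [2] showed that all the value functions belonging to $L$ can be recovered from one function, the *dualizing kernel*

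$$K(\tau,\xi,\eta):=\inf\Big\{\langle x(0),\eta\rangle+\int_0^\tau L(x,\dot x)\,dt\ \Big|\ x(\tau)=\xi\Big\},\qquad K(0,\xi,\eta):=\langle\xi,\eta\rangle.\tag{1.2}$$

By [2; Theorem 2.5], $K$ is finite, convex in $\xi$ and concave in $\eta$, and

$$V(\tau,\xi)=\sup_\eta\{K(\tau,\xi,\eta)-g^*(\eta)\}.\tag{1.3}$$

Their second main result involves the Hamiltonian

$$H(x,y):=\sup_v\{\langle v,y\rangle-L(x,v)\}.\tag{1.4}$$

By [2; Theorem 3.1], $K$ is the only convex-concave function, continuously differentiable in $\tau$, that starts from $\langle\xi,\eta\rangle$ and satisfies

$$-\frac{\partial K}{\partial\tau}=H(\xi,\eta')=H(\xi',\eta)\quad\text{for all }\ \eta'\in\partial_\xi K(\tau,\xi,\eta),\ \ \xi'\in\tilde\partial_\eta K(\tau,\xi,\eta).\tag{1.5}$$

Here $\partial$ and $\tilde\partial$ denote the subdifferential of a convex function and the superdifferential of a concave one. Both theorems assume, for some constants $\rho,\alpha,\beta$ and some coercive, proper, nondecreasing function $\theta$, that

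- (A2) for every $x$ there is a $v$ with $L(x,v)<\infty$ and $|v|\le\rho(1+|x|)$;
- (A3) $L(x,v)\ge\theta(\max\{0,|v|-\alpha|x|\})-\beta|x|$ for all $x$ and $v$.

The first condition excludes state constraints, and the second excludes costs of linear growth in the velocity. They also exclude some finite Hamiltonians.

We drop both conditions. The kernel can then be infinite, it can have corners in time, and (1.5) can fail. What survives, on a domain $\Omega$ defined in §2, is the pair of inequalities

$$\frac{\partial J}{\partial\tau}+H(\xi,\nabla_\xi J)\le0,\qquad\frac{\partial J}{\partial\tau}+H(\nabla_\eta J,\eta)\ge0\tag{1.6}$$

for $J=K$. We prove that these, imposed only almost everywhere, single out $K$ among all continuous $W^{1,1}_{\rm loc}$ functions on $\Omega$ with the same initial values. Under a qualification on $g$, the values of $K$ on $\Omega$ suffice for (1.3). We also determine exactly which Lagrangians have a finite kernel, and for all of them (1.3) and (1.5) hold without restriction. Finally, where the constraints are inactive at the endpoints, we replace the continuity of $\partial K/\partial\tau$ by optimal moduli of continuity. The uniqueness and regularity statements strengthen those of [2] even under (A2) and (A3).

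Several lines of earlier work are close to ours. Goebel and Rockafellar [3] used the kernel to recover $g$ from $V$. Uniqueness for a single Hamilton-Jacobi equation with a convex Hamiltonian has been studied by Galbraith [4] and Misztela [5], among others. There the equation is imposed on subgradients at every point, and $H$ is subject to growth hypotheses. With state constraints, one normally adds a condition at the boundary, following Soner [6]. For stationary convex problems, Goebel [7] tied uniqueness to the conjugacy of primal and dual value functions, and the same principle operates here.

Duality without (A2) and (A3) was developed by Rockafellar, for finite Hamiltonians in [8], [9] and with arcs of bounded variation in [10], [11]; see also Pennanen and Perkkiö [12]. In the latter setting, Hermosilla and Wolenski [13] extended the method of characteristics of [1] to constrained, noncoercive problems. A discrete-time counterpart is in [14]. Two of our devices come from [10]–[12]: perturbing an interior arc along a Lipschitz field, and obtaining a measure as a multiplier. We do not claim the absence of a duality gap under interiority assumptions as a new principle, but we prove the version we need, with absolutely continuous arcs on both sides. To our knowledge, the characterization of the kernel in this generality and its optimal regularity are new.

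The domain $\Omega$ is introduced in §2, and the characterization is proved in §3. Envelopes and finiteness are treated in §4, and regularity in §5. Standard facts of convex analysis are taken from [15].

## 2. Interior Arcs and the Domain of the Kernel

**Basic Assumption.** *The function $L$ is proper, lsc and convex on $\mathbb R^n\times\mathbb R^n$.*

The dual Lagrangian

$$\tilde L(y,w):=\sup_{x,v}\{\langle x,w\rangle+\langle v,y\rangle-L(x,v)\}\tag{2.1}$$

has the same properties. The primal and dual state sets, and their interiors, are

$$X:=\{x\mid\exists v,\ L(x,v)<\infty\},\quad Y:=\{y\mid\exists w,\ \tilde L(y,w)<\infty\},\quad C:=\operatorname{int}X,\quad D:=\operatorname{int}Y.$$

We write $\sigma_X(w):=\sup_{x\in X}\langle x,w\rangle$.

**Proposition 2.1** (the Hamiltonian)**.** *The function $H$ is concave in $x$ and convex in $y$. It equals $-\infty$ when $x\notin X$, is finite on $X\times Y$, and is locally Lipschitz on $C\times D$. It is finite everywhere if and only if $X=Y=\mathbb R^n$. For $y\in D$ and every $x$,*

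$$H(x,y)=\inf_w\{\tilde L(y,w)-\langle x,w\rangle\}.\tag{2.2}$$

*For $(x,y)\in C\times D$ there are $v$ and $w$ with*

$$H(x,y)=\langle v,y\rangle-L(x,v)=\tilde L(y,w)-\langle x,w\rangle,\tag{2.3}$$

*and $v$, $w$, $L(x,v)$, $\tilde L(y,w)$ remain bounded when $(x,y)$ remains in a compact subset of $C\times D$.*

**Proof.** The concavity, the convexity and the value $-\infty$ are clear from (1.4). Finiteness on $X\times Y$ follows from

$$\langle v,y\rangle-L(x,v)\le H(x,y)\le\tilde L(y,w)-\langle x,w\rangle,$$

and Lipschitz continuity from [15; 35.1]. If $H$ is finite everywhere, then $X=\mathbb R^n$, and each $H(\cdot,y)$ has an affine majorant, so $Y=\mathbb R^n$.

For fixed $x$, the right side of (2.2) is a convex function of $y$ with effective domain $Y$ and conjugate $L(x,\cdot)$. It therefore agrees on $D$ with its biconjugate $H(x,\cdot)$. Finally, (2.3) holds for $v\in\partial_yH(x,y)$ and $-w\in\tilde\partial_xH(x,y)$, and these vectors are locally bounded on $C\times D$. □

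By a *primal arc* on a compact interval we mean an arc with finite action $\mathcal A(x):=\int L(x,\dot x)\,dt$. A *dual arc* is one with finite $\tilde{\mathcal A}(y):=\int\tilde L(y,\dot y)\,dt$. Neither integral can be $-\infty$, because the Lagrangians have affine minorants. For a primal and a dual arc on $[s,t]$, (2.1) gives

$$\langle x(t),y(t)\rangle-\langle x(s),y(s)\rangle\le\mathcal A(x)+\tilde{\mathcal A}(y).\tag{2.4}$$

Hence $\underline K\le K$ for the function

$$\underline K(\tau,\xi,\eta):=\sup\{\langle\xi,y(\tau)\rangle-\tilde{\mathcal A}(y)\mid y\text{ a dual arc on }[0,\tau],\ y(0)=\eta\},\qquad\underline K(0,\xi,\eta):=\langle\xi,\eta\rangle.$$

Both $K$ and $\underline K$ are convex in $\xi$ and concave in $\eta$.

Primal arcs take their values in $\operatorname{cl}X$, and dual arcs in $\operatorname{cl}Y$. We call them *interior* if their values lie in $C$, respectively $D$. If $x$ is a primal arc and $\bar x$ an interior one, then $(1-\lambda)x+\lambda\bar x$ is interior for $0<\lambda\le1$. The same is true of dual arcs. Put $C_0:=C$, $D_0:=D$, and

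$$\begin{aligned}C_\tau&:=\{x(\tau)\mid x\text{ an interior primal arc on }[0,\tau]\},\\ D_\tau&:=\{y(0)\mid y\text{ an interior dual arc on }[0,\tau]\},\\ \Omega&:=\{(\tau,\xi,\eta)\mid\tau\ge0,\ \xi\in C_\tau,\ \eta\in D_\tau\}.\end{aligned}$$

The sets $C_\tau$ and $D_\tau$ are convex and decrease with $\tau$. The set $\Omega$ is nonempty exactly when $C$ and $D$ are, and our statements about $\Omega$ say nothing otherwise.

The choice of $\Omega$ is natural. If $\tau>0$ and $C_\tau\times D_\tau\ne\emptyset$, the remark on convex combinations shows that $K=\infty$ for $\xi\notin\operatorname{cl}C_\tau$ and that $\underline K=-\infty$ for $\eta\notin\operatorname{cl}D_\tau$.

We will use a symmetry from [2; §3]. The Lagrangian $L^\sharp(y,w):=\tilde L(y,-w)$ has dual Lagrangian $L(-x,v)$. Reversing time and using (2.2), one finds for the objects attached to $L^\sharp$ that

$$\begin{gathered}C^\sharp_\tau=D_\tau,\qquad D^\sharp_\tau=-C_\tau,\qquad H^\sharp(y,-x)=-H(x,y)\ \text{ for }y\in D,\\ K^\sharp(\tau,\eta,-\xi)=-\underline K(\tau,\xi,\eta),\qquad\underline K^\sharp(\tau,\eta,-\xi)=-K(\tau,\xi,\eta).\end{gathered}\tag{2.5}$$

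On $\Omega$, the second inequality in (1.6) for a function $J$ is thus the first inequality, relative to $L^\sharp$, for $J^\sharp(\tau,\eta,-\xi):=-J(\tau,\xi,\eta)$.

The next proposition does the work of the growth conditions. It applies equally to $\tilde L$.

**Proposition 2.2** (perturbation of arcs)**.**

(a) *There is a smooth field $b:C\to\mathbb R^n$ such that $L(x,b(x))$ is locally bounded on $C$.*

(b) *Let $\bar x$ be an interior primal arc on $[0,\tau]$. There exist $\delta>0$, a compact set $Q\subset C$ and an integrable function $\ell\ge0$ with the following property. For $s\in[0,\tau]$, $a\in\mathbb R^n$ and continuous $u:[0,\tau]\to\mathbb R^n$ with $|a|+\|u\|_\infty\le\delta$, there is an arc $x$ with*

$$x(s)=\bar x(s)+a,\qquad x(t)+u(t)\in Q\ \text{ for all }t,\qquad L(x+u,\dot x)\le\ell\ \text{ a.e.}$$

(c) *If $\xi\in C$ and $L(\xi,v)<\infty$, there is an interior primal arc with $x(0)=\xi$ such that, for small $h>0$,*

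$$x(h)=\xi+hv+O(h^2),\qquad\int_0^hL(x,\dot x)\,dt\le hL(\xi,v)+O(h^2).$$

*This holds uniformly when $\xi$ stays in a compact subset of $C$ and $v$, $L(\xi,v)$ stay bounded.*

**Proof.** Each point of $C$ is interior to a simplex with vertices in $X$. Choose a velocity of finite cost at each vertex and interpolate affinely. By convexity, $L$ is bounded above on the graph of this field. Gluing such fields by a smooth partition of unity gives (a).

Let $Q_0\subset C$ be compact, and take $\rho>0$ such that the closed $\rho$-neighborhood $Q$ of $Q_0$ lies in $C$. For $x\in Q_0$ and $v,u\in\mathbb R^n$, define

$$f(x,v;u):=v+\frac1\rho\sum_{i=1}^n\Big[u_i^+\big(b(x+\rho e_i)-v\big)+u_i^-\big(b(x-\rho e_i)-v\big)\Big],\tag{2.6}$$

where $u_i^\pm:=\max\{\pm u_i,0\}$. Then $f(x,v;0)=v$, and $f$ is Lipschitz in $u$ with constant $M(1+|v|)$, for some $M$ depending only on $Q_0$ and $\rho$. If $|u|\le r:=\rho/\sqrt n$, the point $(x+u,f(x,v;u))$ is a convex combination of $(x,v)$ and the points $(x\pm\rho e_i,b(x\pm\rho e_i))$, the latter with weights $u_i^\pm/\rho$. After enlarging $M$, we get

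$$L(x+u,f(x,v;u))\le L(x,v)+M(1+|L(x,v)|)|u|\quad\text{if }|u|\le r,\ L(x,v)<\infty.\tag{2.7}$$

For (b), let $Q_0$ be the range of $\bar x$ and solve $\dot x=f(\bar x,\dot{\bar x};x+u-\bar x)$ with $x(s)=\bar x(s)+a$. Gronwall's inequality gives

$$|x+u-\bar x|\le(|a|+\|u\|_\infty)\exp\int_0^\tau M(1+|\dot{\bar x}|)\,dt.$$

This is at most $r$ if $\delta$ is small, and (2.7) then furnishes $\ell$. For (c), solve $\dot x=f(\xi,v;x-\xi)$ with $x(0)=\xi$ and use (2.7). □

**Proposition 2.3** (first properties of the kernels)**.** *The set $\Omega$ is open relative to $[0,\infty)\times\mathbb R^n\times\mathbb R^n$. Each of the functions $J=K$ and $J=\underline K$ is finite and locally Lipschitz on $\Omega$, and satisfies (1.6) at every point of $\Omega$ with $\tau>0$ where it is differentiable. Moreover,*

$$J(\tau,\xi,\eta')\le J(\tau,\xi,\eta)+\sigma_X(\eta'-\eta)\quad\text{for }\xi\in C_\tau,\ \ \eta,\eta'\in D_\tau.\tag{2.8}$$

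**Proof.** Let $(\tau,\xi,\eta)\in\Omega$. Take an interior primal arc of duration $\tau$ ending at $\xi$ (a single point if $\tau=0$), and prolong it backward along $b$ to a duration $\tau_1>\tau$. Apply Proposition 2.2(b) at the final time, with $u=0$, and restrict the resulting arcs to terminal subintervals. This shows that $C_t$ contains a fixed neighborhood of $\xi$ for all $t\le\tau_1$, and that $K$ is bounded above near $(\tau,\xi,\eta)$.

By (2.5), $D_t$ has the corresponding property and $\underline K$ is locally bounded below. Thus $\Omega$ is relatively open. Since $\underline K\le K$, both functions are locally bounded on $\Omega$. Being convex-concave, they are locally Lipschitz in $(\xi,\eta)$, locally uniformly in $\tau$.

For a primal arc $x$ and a dual arc $y$ on $[0,h]$, both functions satisfy

$$J(t+h,x(h),\eta)\le J(t,x(0),\eta)+\mathcal A(x),\tag{2.9}$$

$$J(t+h,\xi,y(0))\ge J(t,\xi,y(h))-\tilde{\mathcal A}(y).\tag{2.10}$$

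For $K$, (2.9) comes from concatenating arcs, and (2.10) from applying (2.4) on $[0,h]$ to any arc competing for $K(t+h,\xi,y(0))$. For $\underline K$, the two inequalities follow by (2.5).

Let $x$ follow the field $b$, and let $y$ follow its analog for $\tilde L$. Together with the Lipschitz continuity in $(\xi,\eta)$, (2.9) and (2.10) then give local Lipschitz continuity in $\tau$.

At a point of differentiability, insert the arc of Proposition 2.2(c) in (2.9). This gives $\partial J/\partial\tau+\langle v,\nabla_\xi J\rangle\le L(\xi,v)$ for every $v$, which is the first inequality in (1.6). The second follows by (2.5).

The second inequality forces $H(\nabla_\eta J,\eta)>-\infty$, so $\nabla_\eta J\in X$. Any point of $\Omega$ is a limit of points of differentiability, along which the gradients are bounded. Hence $J(\tau,\xi,\cdot)$ has a supergradient in $\operatorname{cl}X$ at $\eta$, and (2.8) follows. □

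**Example 2.4** (state constraints and noncoercive costs)**.** *Let $L(x,v)=G(x)+L_0(v)$, where $G$ and $L_0$ are proper, lsc and convex, $G$ is bounded below, and $L_0(0)<\infty$. Then*

$$\Omega=[0,\infty)\times\operatorname{int}\operatorname{dom}G\times\operatorname{int}\operatorname{dom}L_0^*.$$

**Detail.** Here $\tilde L(y,w)=L_0^*(y)+G^*(w)$, so constant arcs in $C$ and in $D$ have finite action. One may take $G$ to be the indicator of a convex body and $L_0(v)=|v|$, in which case (A2) and (A3) both fail. □

## 3. Characterization by Two Hamilton-Jacobi Inequalities

Let $\mathcal J$ be the class of continuous functions $J:\Omega\to\mathbb R$ that belong to $W^{1,1}_{\rm loc}$ on $\Omega\cap\{\tau>0\}$ and satisfy $J(0,\xi,\eta)=\langle\xi,\eta\rangle$ on $C\times D$.

**Theorem 3.1** (characterization of the kernel)**.** *On $\Omega$ one has $K=\underline K$. This function is locally Lipschitz and is the only member of $\mathcal J$ that satisfies both inequalities in (1.6) almost everywhere. More precisely, for $J\in\mathcal J$, the first inequality a.e. implies $J\le K$, and the second inequality a.e. implies $J\ge K$.*

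The proof is given at the end of the section, after three propositions.

One inequality would not suffice, even if it were made an equation. For $n=1$ and $H(x,y)=|y|$, the kernel is $\xi\eta-\tau|\eta|$. The function

$$\min\{\xi\eta-\tau|\eta|,\ (1+|\eta|)(|\xi|-\tau)\}$$

is a different member of $\mathcal J$ that satisfies the first relation in (1.6) with equality almost everywhere.

**Proposition 3.2** (verification)**.** *Let $J\in\mathcal J$. If the first inequality in (1.6) holds a.e., then $J\le K$ on $\Omega$. If the second holds a.e., then $J\ge\underline K$ on $\Omega$.*

**Proof.** By (2.5), only the first assertion needs proof. Let $(\tau,\xi,\eta)\in\Omega$ with $\tau>0$, and let $x$ be a primal arc on $[0,\tau]$ ending at $\xi$. We must show that

$$J(\tau,\xi,\eta)\le\langle x(0),\eta\rangle+\mathcal A(x).\tag{3.1}$$

By taking convex combinations with an interior arc ending at $\xi$, we may assume that $x$ is interior. The points $(t,x(t),\eta)$ then form a compact subset of $\Omega$.

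Let $x_\varepsilon$, on $[\varepsilon,\tau-\varepsilon]$, be the convolution of $x$ with a smooth probability density supported in $[-\varepsilon,\varepsilon]$. By Jensen's inequality, $L(x_\varepsilon,\dot x_\varepsilon)$ is at most the corresponding convolution of $L(x,\dot x)$. It is therefore bounded for each $\varepsilon$, and $\limsup_{\varepsilon\searrow0}\mathcal A(x_\varepsilon)\le\mathcal A(x)$.

Fix $\varepsilon$ so small that $(t,x_\varepsilon(t),\eta)\in\Omega$ on $[\varepsilon,\tau-\varepsilon]$. With $f$ as in (2.6), let $z(t,a)$ solve

$$\dot z=f(x_\varepsilon,\dot x_\varepsilon;z-x_\varepsilon),\qquad z(\varepsilon,a)=x_\varepsilon(\varepsilon)+a.$$

The field is locally bounded and uniformly Lipschitz in $z$, and $z(\cdot,0)=x_\varepsilon$. For small $\delta$, the map $(t,a,\eta')\mapsto(t,z(t,a),\eta')$ is thus bi-Lipschitz from

$$(\varepsilon,\tau-\varepsilon)\times\{|a|<\delta\}\times\{|\eta'-\eta|<\delta\}$$

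onto a relatively compact open subset of $\Omega\cap\{\tau>0\}$.

Bi-Lipschitz changes of variables preserve null sets, the class $W^{1,1}$ and the chain rule [16; 2.2.2]. So the continuous function $\varphi(t,a,\eta'):=J(t,z(t,a),\eta')$ is in $W^{1,1}$. By (1.6) and (2.7), there is a constant $M_\varepsilon$ such that

$$\frac{\partial\varphi}{\partial t}=\frac{\partial J}{\partial\tau}+\langle\dot z,\nabla_\xi J\rangle\le L(z,\dot z)\le L(x_\varepsilon,\dot x_\varepsilon)+M_\varepsilon|a|\quad\text{a.e.}$$

For almost every $(a,\eta')$, the function $\varphi(\cdot,a,\eta')$ is absolutely continuous [16; 2.1.4], and we may integrate in $t$. Letting $(a,\eta')\to(0,\eta)$ through such values gives

$$J(\tau-\varepsilon,x_\varepsilon(\tau-\varepsilon),\eta)\le J(\varepsilon,x_\varepsilon(\varepsilon),\eta)+\mathcal A(x_\varepsilon).$$

Now let $\varepsilon\searrow0$ to obtain (3.1). □

It remains to close the gap between $\underline K$ and $K$. A state constraint can make the dual state jump at time $0$, and we must keep track of the cost of that jump. The next result does not require $D\neq\emptyset$.

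**Proposition 3.3** (dual arcs after an initial jump)**.** *Let $\tau>0$, $\xi\in C_\tau$ and $\eta\in\mathbb R^n$, with $K(\tau,\xi,\eta)>-\infty$. There exist $\eta_+\in\mathbb R^n$ and uniformly bounded dual arcs $y_\varepsilon$ on $[0,\tau-\varepsilon]$, for $0<\varepsilon<\tau/2$, such that $y_\varepsilon(0)\to\eta_+$, the number $\sigma_X(\eta_+-\eta)$ is finite, and*

$$\liminf_{\varepsilon\searrow0}\big\{\langle\xi,y_\varepsilon(\tau-\varepsilon)\rangle-\tilde{\mathcal A}(y_\varepsilon)\big\}\ge K(\tau,\xi,\eta)+\sigma_X(\eta_+-\eta).\tag{3.2}$$

**Proof.** For continuous $u:[0,\tau]\to\mathbb R^n$, let

$$p(u):=\inf\Big\{\langle x(0),\eta\rangle+\int_0^\tau L(x+u,\dot x)\,dt\ \Big|\ x(\tau)=\xi\Big\}.$$

This function is convex, $p(0)=K(\tau,\xi,\eta)$ is finite, and Proposition 2.2(b) bounds $p$ above near $0$ in the supremum norm. Hence $p$ has a subgradient at $0$. This is an $\mathbb R^n$-valued measure $\mu$ on $[0,\tau]$ with $p(u)\ge p(0)+\int\langle u,d\mu\rangle$ for all $u$. Put

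$$y(s):=\eta+\mu([0,s]),\qquad\eta_+:=y(0).$$

Given continuous functions $z$ and $v$, take $x(s)=\xi-\int_s^\tau v$ and $u=z-x$. Fubini's theorem gives

$$\langle x(0),\eta\rangle+\int\langle x,d\mu\rangle=\langle\xi,y(\tau)\rangle-\int_0^\tau\langle v,y\rangle\,ds,$$

so the subgradient inequality yields

$$\int\langle z,d\mu\rangle+\int_0^\tau\big[\langle v,y\rangle-L(z,v)\big]\,ds\le\langle\xi,y(\tau)\rangle-K(\tau,\xi,\eta).\tag{3.3}$$

Define $y_\varepsilon(t):=\varepsilon^{-1}\int_t^{t+\varepsilon}y(s)\,ds$ on $[0,\tau-\varepsilon]$. These functions are Lipschitz and uniformly bounded, with $\dot y_\varepsilon(t)=\varepsilon^{-1}\mu([t,t+\varepsilon])$ a.e. By right continuity, $y_\varepsilon(0)\to\eta_+$.

Fix points $(z_0,v_0)$ and $(\xi,v_1)$ in $\operatorname{dom}L$. Let $(z,v):[0,\tau-\varepsilon]\to\operatorname{dom}L$ be measurable with finitely many values. Extend it by $(z_0,v_0)$ for $t<0$ and by $(\xi,v_1)$ for $t>\tau-\varepsilon$, and form the continuous functions

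$$(z^\varepsilon,v^\varepsilon)(s):=\varepsilon^{-1}\int_{s-\varepsilon}^s(z,v)(t)\,dt,\qquad0\le s\le\tau.$$

Fubini's theorem and Jensen's inequality give

$$\begin{aligned}\int\langle z^\varepsilon,d\mu\rangle&=\langle z_0,y_\varepsilon(0)-\eta\rangle+\int_0^{\tau-\varepsilon}\langle z,\dot y_\varepsilon\rangle\,dt+\langle\xi,y(\tau)-y_\varepsilon(\tau-\varepsilon)\rangle,\\ \int_0^\tau\big[\langle v^\varepsilon,y\rangle-L(z^\varepsilon,v^\varepsilon)\big]\,ds&\ge\int_0^{\tau-\varepsilon}\big[\langle v,y_\varepsilon\rangle-L(z,v)\big]\,dt-c\varepsilon,\end{aligned}$$

where $c$ depends only on $\sup|y|$ and the two fixed points. Substituting in (3.3), we get

$$\int_0^{\tau-\varepsilon}\big[\langle z,\dot y_\varepsilon\rangle+\langle v,y_\varepsilon\rangle-L(z,v)\big]\,dt\le\langle\xi,y_\varepsilon(\tau-\varepsilon)\rangle-K(\tau,\xi,\eta)-\langle z_0,y_\varepsilon(0)-\eta\rangle+c\varepsilon.$$

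The supremum in (2.1) can be restricted to a countable dense subset of the graph of $L$ over $\operatorname{dom}L$. By monotone convergence, the supremum of the left side over our functions $(z,v)$ is therefore $\tilde{\mathcal A}(y_\varepsilon)$. In particular, $y_\varepsilon$ is a dual arc. Letting $\varepsilon\searrow0$ and then taking the supremum over $z_0\in X$ gives (3.2).

The left side of (3.2) is less than $\infty$, as one sees by applying (2.4) to $y_\varepsilon$ and the terminal pieces of a fixed primal arc ending at $\xi$. Thus $\sigma_X(\eta_+-\eta)$ is finite. □

**Proposition 3.4** (return to the interior)**.** *In the setting of Proposition 3.3, let $\bar\eta\in D_\tau$ and $0<\lambda<1$. Then $\eta_\lambda:=(1-\lambda)\eta_++\lambda\bar\eta$ belongs to $D_\tau$, and*

$$\underline K(\tau,\xi,\eta_\lambda)\ge(1-\lambda)\big[K(\tau,\xi,\eta)+\sigma_X(\eta_+-\eta)\big]+\lambda\underline K(\tau,\xi,\bar\eta).\tag{3.4}$$

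**Proof.** Let $\bar y$ be an interior dual arc on $[0,\tau]$ starting at $\bar\eta$. The arcs $y_\varepsilon$ lie in one compact subset of $\operatorname{cl}Y$. Hence the dual arcs $(1-\lambda)y_\varepsilon+\lambda\bar y$ lie in one compact subset of $D$. For small $\varepsilon$, they can be prolonged to interior dual arcs on $[0,\tau]$ along the field of Proposition 2.2(a) for $\tilde L$.

It follows that $\eta_\lambda\in\operatorname{cl}D_\tau$ for every $\lambda$, so $\eta_+\in\operatorname{cl}D_\tau$. Since $D_\tau$ is open and convex, $\eta_\lambda\in D_\tau$. By concavity,

$$\underline K\big(\tau-\varepsilon,\xi,(1-\lambda)y_\varepsilon(0)+\lambda\bar\eta\big)\ge(1-\lambda)\big\{\langle\xi,y_\varepsilon(\tau-\varepsilon)\rangle-\tilde{\mathcal A}(y_\varepsilon)\big\}+\lambda\underline K(\tau-\varepsilon,\xi,\bar\eta).$$

Now use (3.2) and the continuity of $\underline K$ on $\Omega$. □

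**Proof of Theorem 3.1.** By Propositions 2.3 and 3.2, it is enough to show that $\underline K\ge K$ at any $(\tau,\xi,\eta)\in\Omega$ with $\tau>0$. Apply Proposition 3.4 with $\bar\eta=\eta$. By (2.8),

$$\underline K(\tau,\xi,\eta_\lambda)\le\underline K(\tau,\xi,\eta)+(1-\lambda)\sigma_X(\eta_+-\eta).$$

On comparing this with (3.4), the finite terms involving $\sigma_X$ cancel. What remains is $(1-\lambda)\underline K(\tau,\xi,\eta)\ge(1-\lambda)K(\tau,\xi,\eta)$. □

## 4. Lower Envelopes and Finiteness of the Kernel

Theorem 3.1 determines $K$ only on $\Omega$, so we want an envelope formula that uses only those values. Let

$$E(\tau,\xi',\xi):=\inf\{\mathcal A(x)\mid x(0)=\xi',\ x(\tau)=\xi\},$$

so that $V(\tau,\xi)=\inf_{\xi'}\{g(\xi')+E(\tau,\xi',\xi)\}$. For $\tau>0$, redefining $g$ to be $\infty$ outside $\operatorname{cl}X$ does not affect $V(\tau,\cdot)$. The requirement $\operatorname{dom}g\subset\operatorname{cl}X$ below is therefore a normalization.

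**Theorem 4.1** (lower envelopes without growth conditions)**.** *Let $g$ be proper, lsc and convex, with $\operatorname{dom}g\subset\operatorname{cl}X$. Let $\tau>0$ be such that $D_\tau\cap\operatorname{dom}g^*\ne\emptyset$. If $Y=\mathbb R^n$, or if $g$ is finite on $C$, then*

$$V(\tau,\xi)=\sup_{\eta\in D_\tau}\{K(\tau,\xi,\eta)-g^*(\eta)\}\quad\text{for all }\xi\in C_\tau.\tag{4.1}$$

*Without either of these two alternatives, the supremum still equals $\inf\{g+\operatorname{cl}E(\tau,\cdot,\xi)\}$ for $\xi\in C_\tau$.*

**Proof.** Fix $\xi\in C_\tau$ and $\bar\eta\in D_\tau\cap\operatorname{dom}g^*$, and write $\Phi:=K(\tau,\xi,\cdot)-g^*$.

We first show that $\Phi$ has the same supremum over $D_\tau$ as over $\mathbb R^n$. Suppose $\Phi(\eta)>-\infty$, and take $\eta_+$ and $\eta_\lambda$ from Propositions 3.3 and 3.4. Since $\operatorname{dom}g\subset\operatorname{cl}X$, we have $g^*(\eta_+)\le g^*(\eta)+\sigma_X(\eta_+-\eta)$. Therefore

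$$g^*(\eta_\lambda)\le(1-\lambda)\big[g^*(\eta)+\sigma_X(\eta_+-\eta)\big]+\lambda g^*(\bar\eta).$$

Subtracting this from (3.4), and using $\underline K=K$ on $\Omega$, gives $\Phi(\eta_\lambda)\ge(1-\lambda)\Phi(\eta)+\lambda\Phi(\bar\eta)$. The claim follows as $\lambda\searrow0$.

The convex function $e:=E(\tau,\cdot,\xi)$ satisfies $-e^*(-\eta)=K(\tau,\xi,\eta)$. This is finite on $D_\tau$, so $e$ is proper. Fenchel's theorem [15; 31.1] states that proper convex functions $g$ and $e_0$ satisfy

$$\inf\{g+e_0\}=\sup_\eta\{-e_0^*(-\eta)-g^*(\eta)\}$$

in either of two cases: the relative interiors of $\operatorname{dom}g$ and $\operatorname{dom}e_0$ meet, or both functions are lsc and the relative interiors of $\operatorname{dom}g^*$ and $-\operatorname{dom}e_0^*$ meet.

The open set $D_\tau\subset-\operatorname{dom}e^*$ meets $\operatorname{dom}g^*$, so the second case applies to $e_0=\operatorname{cl}e$. This proves the last assertion of the theorem. If $g$ is finite on $C$, the first case applies to $e_0=e$, because $\operatorname{dom}e$ meets the open set $C$. This gives (4.1).

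Finally, let $Y=\mathbb R^n$. It suffices to show that $e$ is lsc (compare [8]). Consider primal arcs $x^\nu$ on $[0,\tau]$ with $x^\nu(\tau)=\xi$, $x^\nu(0)\to\xi'$, and actions bounded above. Take an interior dual arc $\bar y$ on $[0,\tau]$. For $s\in[0,\tau]$ and $|a|\le\delta$, Proposition 2.2(b) gives a dual arc $y$ with $y(s)=\bar y(s)+a$, with bounds independent of $s$ and $a$.

Add (2.4) for $(x^\nu,y)$ on $[0,s]$ to (2.4) for $(x^\nu,\bar y)$ on $[s,\tau]$. The result bounds $\langle x^\nu(s),a\rangle$ above, uniformly in $\nu$, $s$ and $a$. Thus the arcs $x^\nu$ stay in a bounded set $B$.

For each $R\ge0$, the points $\pm Re_i$ lie in $Y$, so (2.1) provides a constant $c_R$ with

$$L(x,v)\ge R\max_i|v_i|-c_R\quad\text{for }x\in B.$$

The derivatives $\dot x^\nu$ are consequently uniformly integrable. A subsequence of $x^\nu$ then converges weakly in $W^{1,1}$ to an arc from $\xi'$ to $\xi$. The action is convex and, by Fatou's lemma, strongly lsc on $W^{1,1}$. It is therefore weakly lsc, and so $e$ is lsc. □

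We can now say exactly what should replace (A2) and (A3) in the global theory.

**Theorem 4.2** (criterion for a finite kernel)**.** *The following are equivalent:*

(a) *$K$ is finite on $[0,\infty)\times\mathbb R^n\times\mathbb R^n$;*

(b) *$K(\tau,\cdot,\cdot)$ is finite on $\mathbb R^n\times\mathbb R^n$ for some $\tau>0$;*

(c) *for some $\tau>0$, every point of $\mathbb R^n$ is the terminal point of a primal arc on $[0,\tau]$ and the initial point of a dual arc on $[0,\tau]$.*

*In that case $H$ is finite, $\Omega=[0,\infty)\times\mathbb R^n\times\mathbb R^n$, and (1.3) holds everywhere for every proper, lsc, convex $g$.*

**Proof.** Under (c), the convex sets $X$ and $Y$ are dense, hence equal to $\mathbb R^n$. All primal and dual arcs are then interior. By concatenation and restriction, $C_t=D_t=\mathbb R^n$ for all $t$. This gives (a) and the final assertions, by Propositions 2.1 and 2.3 and Theorem 4.1. (For $\tau=0$, formula (1.3) says $g=g^{**}$.)

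Clearly (a) implies (b). Under (b), every point is the end of a primal arc on $[0,\tau]$, so $X=C_\tau=\mathbb R^n$. Apply Proposition 3.3 to any $\eta$. The finiteness of $\sigma_X(\eta_+-\eta)$ forces $\eta_+=\eta$. The initial points of dual arcs on $[0,\tau/2]$ thus form a dense convex set, which must be $\mathbb R^n$. So (c) holds with $\tau/2$. □

**Example 4.3** (a finite kernel beyond the growth conditions)**.** *For $n=2$, let $L(x,v)=\frac12|v|^2$ if $v_2\ge e^{x_1}$, and $L(x,v)=\infty$ otherwise. Then (A2) fails, but $K$ is finite.*

**Detail.** Every point is reached by a primal arc with $\dot x_1=0$ and $\dot x_2=e^{x_1}$. Constant functions are dual arcs, because $\tilde L(y,0)\le\frac12|y|^2$. □

## 5. The Double Equation and Optimal Regularity

We now ask where the inequalities (1.6) become equations, and how regular $K$ is there. The partial subgradients of $K$ play the role of the terminal dual state and the initial primal state. The state constraints are thus inactive at the endpoints on the set

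$$\Omega_0:=\{(\tau,\xi,\eta)\in\Omega\mid\partial_\xi K(\tau,\xi,\eta)\subset D,\ \ \tilde\partial_\eta K(\tau,\xi,\eta)\subset C\}.$$

It contains $\{0\}\times C\times D$, and it is all of $\Omega$ when $H$ is finite.

**Theorem 5.1** (regularity of the time derivative)**.** *The set $\Omega_0$ is open relative to $\Omega$. On $\Omega_0$, the derivative $K_\tau:=\partial K/\partial\tau$ exists (from the right at $\tau=0$), and the double equation (1.5) holds. Every point of $\Omega_0$ has a neighborhood in $\Omega_0$ on which, for some constant $M$,*

$$|K_\tau(\tau_1,\xi_1,\eta_1)-K_\tau(\tau_2,\xi_2,\eta_2)|\le M\big(|\tau_1-\tau_2|+|\xi_1-\xi_2|^{1/2}+|\eta_1-\eta_2|^{1/2}\big).\tag{5.1}$$

*Under the conditions of Theorem 4.2, and in particular under (A2) and (A3), these conclusions hold on all of $[0,\infty)\times\mathbb R^n\times\mathbb R^n$.*

The proof uses the familiar principle that semiconvexity and semiconcavity together give a Lipschitz derivative [17]. Here convexity in $\xi$ supplies the first property in time, and concavity in $\eta$ supplies the second.

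**Proposition 5.2** (one-sided expansions)**.** *Let $N\subset\Omega$, $P\subset C$ and $Q\subset D$ be compact. There are $M$ and $h_0>0$ such that, for $(\tau,\xi,\eta)\in N$, $|h|\le h_0$ and $\tau+h\ge0$,*

$$K(\tau+h,\xi,\eta)\ge K(\tau,\xi,\eta)-hH(\xi,\eta')-Mh^2\quad\text{if }\eta'\in Q\cap\partial_\xi K(\tau,\xi,\eta),\tag{5.2}$$

$$K(\tau+h,\xi,\eta)\le K(\tau,\xi,\eta)-hH(\xi',\eta)+Mh^2\quad\text{if }\xi'\in P\cap\tilde\partial_\eta K(\tau,\xi,\eta).\tag{5.3}$$

**Proof.** Choose $v$ and $w$ as in (2.3) at $(\xi,\eta')$, and let $h>0$ be small. Proposition 2.2(c), applied to $L$ at $(\xi,v)$ and to $\tilde L$ at $(\eta',w)$, gives a primal arc $x$ from $\xi$ and a dual arc $y$ from $\eta'$ on $[0,h]$. The error terms are uniform by Proposition 2.1.

For the step backward in time, (2.9) and the subgradient inequality yield

$$\begin{aligned}K(\tau-h,\xi,\eta)&\ge K(\tau,x(h),\eta)-\mathcal A(x)\\&\ge K(\tau,\xi,\eta)+\langle x(h)-\xi,\eta'\rangle-\mathcal A(x)\\&\ge K(\tau,\xi,\eta)+hH(\xi,\eta')-Mh^2.\end{aligned}$$

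For the step forward, let $z$ be any primal arc on $[0,\tau+h]$ ending at $\xi$. Use the subgradient inequality at the point $z(\tau)$, and then (2.4) for $z(\tau+\cdot)$ and $y$. This gives

$$\begin{aligned}\langle z(0),\eta\rangle+\mathcal A(z)&\ge K(\tau,\xi,\eta)+\langle z(\tau)-\xi,\eta'\rangle+\int_\tau^{\tau+h}L(z,\dot z)\,dt\\&\ge K(\tau,\xi,\eta)+\langle\xi,y(h)-\eta'\rangle-\tilde{\mathcal A}(y)\\&\ge K(\tau,\xi,\eta)-hH(\xi,\eta')-Mh^2.\end{aligned}$$

Taking the infimum over $z$ completes the proof of (5.2). Since $K=\underline K$ on $\Omega$, the relations (2.5) turn (5.2) for $L^\sharp$ into (5.3). □

In particular, at a point of differentiability of $K$ in $\Omega$ with $\tau>0$, the first inequality in (1.6) is an equation if $\nabla_\xi K\in D$, and the second is an equation if $\nabla_\eta K\in C$.

**Proof of Theorem 5.1.** Since $K$ is locally Lipschitz and convex-concave, the mappings $\partial_\xi K$ and $\tilde\partial_\eta K$ on $\Omega$ have nonempty values and closed graphs, and are locally bounded. Every point of $\Omega_0$ therefore has a compact neighborhood $N$ in $\Omega$ on which their values lie in compact sets $Q\subset D$ and $P\subset C$, respectively. In particular, $\Omega_0$ is relatively open.

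On $N$, (5.2) and (5.3) give $h[H(\xi',\eta)-H(\xi,\eta')]\le2Mh^2$. If $\tau>0$, both signs of $h$ are allowed, so $H(\xi',\eta)=H(\xi,\eta')$. If $\tau=0$, this holds because $\xi'=\xi$ and $\eta'=\eta$. The two expansions now show that $K_\tau$ exists, that (1.5) holds, and that, with $q=(\xi,\eta)$,

$$|K(\tau+h,q)-K(\tau,q)-hK_\tau(\tau,q)|\le Mh^2.\tag{5.4}$$

Work in a smaller neighborhood. Applying (5.4) at $\tau$ with step $h$, and at $\tau+h$ with step $-h$, gives

$$|K_\tau(\tau+h,q)-K_\tau(\tau,q)|\le2M|h|.$$

Applying it at $q_1$ and $q_2$ with $h>0$ gives

$$|K_\tau(\tau,q_1)-K_\tau(\tau,q_2)|\le2Mh+2\kappa|q_1-q_2|/h,$$

where $\kappa$ is a local Lipschitz constant for $K$. The choice $h=|q_1-q_2|^{1/2}$ yields (5.1). For the last assertion, note that (A2) and (A3) make $K$ finite by [2; Theorem 2.5]. □

Three examples show the limits of Theorem 5.1. In them, $\delta_S$ denotes the indicator of a set $S$.

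**Example 5.3** (an active constraint)**.** *Outside $\Omega_0$, the kernel need not be differentiable in time, and an inequality in (1.6) can be strict on an open set.*

**Detail.** Take $n=1$ and $L(x,v)=\delta_{[0,\infty)}(x)+\delta_{[-1,1]}(v)$. Then $\Omega=[0,\infty)\times(0,\infty)\times\mathbb R$. For $\xi,\eta>0$ we have $K(\tau,\xi,\eta)=\eta(\xi-\tau)^+$, which has a corner at $\tau=\xi$. For $\tau>\xi$ we get $K_\tau+H(\nabla_\eta K,\eta)=H(0,\eta)=\eta>0$. □

The Lagrangians in the remaining examples have the form $G(x)+\delta_S(v)$, with $G$ convex and Lipschitz and $S$ nonempty, compact and convex. They satisfy (A2) and (A3).

**Example 5.4** (optimality in time)**.** *Under (A2) and (A3), the Lipschitz modulus in (5.1) cannot be improved, and $K_\tau$ need not be differentiable in $\tau$.*

**Detail.** For $n=1$ and $L(x,v)=|x|+\delta_{[-1,1]}(v)$, one has $K(\tau,\xi,0)=\int_0^\tau(|\xi|-t)^+dt$. Hence $K_\tau(\tau,\xi,0)=(|\xi|-\tau)^+$. □

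**Example 5.5** (optimality of the square root)**.** *Let $\omega$ be a positive function with $\omega(s)/\sqrt s\to0$ as $s\searrow0$. For $n=2$ there exist a Lagrangian satisfying (A2) and (A3), a point $(\tau,\xi,\eta)$, and a sequence $\xi^\nu\to\xi$ such that*

$$\frac{K_\tau(\tau,\xi^\nu,\eta)-K_\tau(\tau,\xi,\eta)}{\omega(|\xi^\nu-\xi|)}\to\infty.$$

**Detail.** Choose numbers $m_i>0$ with $\sum_{i\ge1}m_i\le\frac12$, decreasing so fast that for every $\nu\ge1$,

$$\omega(s)\le2^{-\nu}\sqrt s\quad\text{whenever }\ 0<s\le2\sum_{i\ge\nu}m_i.\tag{5.5}$$

On $[0,1]$ define

$$\gamma(\theta):=\sum_{i\ge1}m_i\big((\theta-2^{-i})^+\big)^2.$$

This function is convex and continuously differentiable, with $\gamma(0)=0$, $0\le\gamma\le\frac12$ and $0\le\gamma'\le1$. Let

$$G(x):=\max_{0\le\theta\le1}\{(1-\gamma(\theta))x_1+\theta x_2\},\qquad L(x,v):=G(x)+\delta_{[0,1]\times\{0\}}(v).$$

Then $H(x,y)=y_1^+-G(x)$, and every subgradient of $G$ has first component at least $\frac12$. Take $\tau=2$, $\xi=(1,0)$ and $\eta=(-1,0)$.

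Fix $\theta\in[0,1]$ and put

$$c:=\frac{\gamma(\theta)}{1-\gamma(\theta)}\in[0,1],\qquad a:=c\,\gamma'(\theta).$$

The function maximized in the definition of $G(c,a)$ is concave, and its derivative vanishes at $\theta$. Thus

$$G(c,a)=\gamma(\theta)+\theta a,\qquad(1-\gamma(\theta),\theta)\in\partial G(c,a).$$

Consider the arc $x(t):=\big(c+(t-1-c)^+,\,a\big)$ on $[0,2]$, which ends at $(1,a)$. Let $y(0)=\eta$. Set $\dot y=(1-\gamma(\theta),\theta)$ on $[0,1+c]$, and afterward let $\dot y(t)$ be a measurable selection from $\partial G(x(t))$. Since $(1+c)(1-\gamma(\theta))=1$, the component $y_1$ is negative before time $1+c$ and positive after it.

Hence $(\dot y,y)\in\partial L(x,\dot x)$ a.e., and equality holds in (2.4). The arc $x$ therefore attains the infimum defining $K(2,(1,a),\eta)$, which implies that $x(0)=(c,a)$ belongs to $\tilde\partial_\eta K(2,(1,a),\eta)$. By (1.5),

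$$K_\tau(2,(1,a),\eta)=-H((c,a),\eta)=\gamma(\theta)+\theta a.\tag{5.6}$$

For $\theta=0$, this gives $K_\tau(2,\xi,\eta)=0$.

Now take $\theta=\theta^\nu:=2^{1-\nu}$, with corresponding value $a^\nu>0$, and put $\xi^\nu:=(1,a^\nu)$. Only the terms with $i\ge\nu$ contribute to $\gamma(\theta^\nu)$ and $\gamma'(\theta^\nu)$, and for them $\theta^\nu-2^{-i}\ge2^{-\nu}$. Thus $\gamma'(\theta^\nu)\le2^{\nu+1}\gamma(\theta^\nu)$. From $a^\nu\le2\gamma(\theta^\nu)\gamma'(\theta^\nu)$ we obtain

$$a^\nu\le2^{\nu+2}\gamma(\theta^\nu)^2,\qquad a^\nu\le2\sum_{i\ge\nu}m_i.$$

So $\xi^\nu\to\xi$, and (5.5) and (5.6) give

$$K_\tau(2,\xi^\nu,\eta)\ge\gamma(\theta^\nu)\ge2^{-1-\nu/2}\sqrt{a^\nu}\ge2^{\nu/2-1}\,\omega(a^\nu).\qquad\square$$

Since $L^\sharp$ inherits (A2) and (A3) from $L$ [2; Proposition 3.2], the relations (2.5) show that the square root in (5.1) is optimal in the dual state as well.
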